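# A Short Proof of the Minimax Rate for the Death Rate in One-dimensional Branching Diffusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A stationary system of independent diffusing particles on $\mathbb R$, with immigration and uniformly subcritical branching of bounded variance, is observed during $[0,t]$. Höpfner, Hoffmann and Löcherbach showed that a kernel estimator of its branching rate attains the minimax rate $t^{-\beta/(2\beta+1)}$ over Hölder classes of order $\beta\ge1$, and is asymptotically normal when undersmoothed. Their risk is an integrated squared error, conditioned on an event whose probability tends to one. We give a short proof of these results, based on one variance inequality for occupation times. It uses no particle local time, Tanaka formula or comparison theorem. The three additional moment assumptions of the original are not needed, and every $\beta>0$ is covered. For $\beta>1$, the upper bound and the limit law still assume smoothness of the other coefficients.

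*Key words:* branching diffusions, kernel estimation, minimax estimation, Poisson cluster processes

## 1. Introduction

Branching diffusions describe populations whose members move in space and reproduce at a rate that depends on where they are. Sawyer (1976) discusses their use for rare mutant genes. If the branching is subcritical and immigrants keep arriving, the population settles into an equilibrium, and its parameters can be estimated from one long trajectory.

The parametric theory is due to Löcherbach (2002). Höpfner, Hoffmann & Löcherbach (2002), cited below as HHL, determined the non-parametric minimax rate for the branching rate on the line. Later, Höpfner & Löcherbach (2005) and Hammer *et al.* (2019) studied ergodicity and the invariant occupation density in more general models; the second paper also estimates the diffusion coefficient. Kernel estimators of jump rates have been analysed for age-dependent branching by Hoffmann & Olivier (2016), and for interacting populations of bounded size by Lavancier & Le Guével (2020). For the theorems of HHL themselves, we know of no proof other than the original one.

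### 1.1. Branching diffusions with immigration

In the model of HHL, each particle follows its own copy of the diffusion
$$d\xi_s=b(\xi_s)\,ds+\sigma(\xi_s)\,dW_s. \tag{1}$$
At position $x$ it dies at rate $\kappa(x)$, leaving at $x$ a number of children with law $p(x)$. Immigrants arrive according to a Poisson process. The estimator of $\kappa(a)$ divides the number of deaths near $a$ by the time that particles spend near $a$. The number of deaths is a martingale once compensated, so the difficulty is to control the occupation time of a shrinking window, uniformly in $\kappa$.

### 1.2. Objectives

HHL obtain this control by constructing a local time for the whole configuration and applying a Tanaka formula. That formula involves the unbounded function $|\cdot-a|$, and so leads to moment assumptions on the population size, the particle positions and the occupation times of families. Three couplings then make the estimates uniform in the parameters.

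Our aim is to do without all of this. We work only with functions $f\ge0$ that vanish outside a compact interval, and argue in three steps.

1. The mean $f$-occupation time of a family is at most $C\|f\|_1$, by the Green function of (1).
2. Its second moment is at most $C\|f\|_1^2$, by a scalar recursion over generations.
3. The families form a Poisson process, so the $f$-occupation time of the population during $[0,t]$ has variance at most $Ct\|f\|_1^2$.

The constants depend on $\kappa$ only through its upper and lower bounds, so uniformity requires no further argument. The same estimate handles the denominator of the estimator, its random bias, the bracket in the central limit theorem, and the conditioning in the lower bound.

The individual devices are known. The many-to-one formula is classical; for this model see HHL (lemma 1), Höpfner & Löcherbach (2005) and Hammer *et al.* (2019, section 1.3). HHL also condition on the first branching to compute second moments, and split the population into families to bound one term of their Tanaka formula. The stationary cluster construction is of the kind used by Hawkes & Oakes (1974). Variance bounds of similar form appear for stationary processes in Castellana & Leadbetter (1986) and for scalar diffusions in Dalalyan & Reiß (2006). We keep from HHL the error decomposition, the differential equation for the invariant density, and the plan of the lower bound. Our contribution is the direct route through steps 1–3 and its use in place of their probabilistic apparatus. No result of HHL is assumed.

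### 1.3. Organization of the paper

Section 2 states the assumptions and the two main theorems. Section 3 carries out the three steps above and ends with the key inequality (theorem 3). Section 4 deduces the main theorems. A total variation bound needed for the lower bound is proved in the appendix.

## 2. Statistical setting and main results

### 2.1. Branching diffusions with immigration

Let $\varphi_s$ be the finite configuration of particles alive at time $s$, and let $\varphi_s(f)$ be the sum of $f$ over their positions. The empty configuration is $\Delta$. As in HHL, the particles are listed in an order that is reshuffled uniformly at each jump, and the observation up to time $t$ is $\mathcal F_t=\bigcap_{u>t}\sigma(\varphi_s:0\le s\le u)$. Fix $0<l<r<\infty$.

**Assumption 1**

*The particles move independently according to (1), with $b,\sigma$ globally Lipschitz and $\sigma>0$.*

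**Assumption 2**

*The particles branch independently, at a continuous rate $\kappa:\mathbb R\to[l,r]$. The offspring law $p(x)$ on $\mathbb N_0\setminus\{1\}$ is measurable in $x$, its mean $\varrho(x)$ is continuous, and*
$$\bar\varrho:=\sup_x\varrho(x)<1,\qquad \bar\tau:=\sup_x\sum_j j(j-1)p_j(x)<\infty .$$

**Assumption 3**

*The times and places of immigration form an independent Poisson process of intensity $ds\,\pi(dy)$. The measure $\pi$ has total mass $c\in(0,\infty)$ and a continuous density $\gamma$.*

The process has a unique invariant law $m=m^\kappa$ (lemma 2). We write $P_m^\kappa,E_m^\kappa$ for the stationary process and $P_\Delta^\kappa,E_\Delta^\kappa$ for the process started empty. The measure $\bar m(f):=E_m^\kappa\varphi_0(f)$ has a continuous positive density $D=D^\kappa$ (lemma 3).

### 2.2. Construction of the estimator

Let $\mu_t(f)$ be the sum of $f$ over the positions of all branching events in $(0,t]$, including those with no offspring. Put $\eta_t(f)=\int_0^t\varphi_s(f)\,ds$. By the definition of the branching rate, the branching events have compensator $\kappa(y)\varphi_s(dy)\,ds$. Since $\bar m$ is finite, for bounded $f$ the process
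$$M_t(f):=\mu_t(f)-\eta_t(\kappa f)\quad\text{is an }L^2\text{-martingale, with}\quad\langle M(f)\rangle_t=\eta_t(\kappa f^2). \tag{2}$$

Let $Q$ be a continuous kernel with compact support and $\int Q=1$; it may change sign. With $Q_{h,a}(y)=h^{-1}Q((y-a)/h)$, set
$$K_{t,h}(a)=\frac{\mu_t(Q_{h,a})}{\eta_t(Q_{h,a})},\qquad A_{t,h}(a)=\frac1t\,\eta_t(Q_{h,a}),$$
where $K_{t,h}(a)=0$ if the denominator vanishes.

### 2.3. Statistical assumptions

Only one further condition will be used. It concerns the bias.

**Assumption 4** ($k$)

*If $k\ge1$, then $\sigma^2\in C^{k+1}$, $b\in C^k$ and $\gamma,\varrho\in C^{k-1}$. If $k=0$, nothing is required.*

### 2.4. Main results

The parameters $b,\sigma,p,\pi$ are fixed. Let $\beta=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$, let $L>0$, and put
$$H=H(\beta,l,r,L)=\{\kappa\in C^k:\ l\le\kappa\le r,\ |\kappa^{(k)}(y)-\kappa^{(k)}(x)|\le L|y-x|^\alpha\ \ \forall x,y\}.$$
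Fix a compact interval $I$ of length $|I|>0$. Define $h_t=t^{-1/(2\beta+1)}$ and
$$\mathcal A_t=\mathcal A_t(\nu,I)=\Big\{\inf_{a\in I}A_{t,h_t}(a)\ge\nu\Big\},\qquad \nu_*=\inf_{\kappa\in H}\inf_{a\in I}D^\kappa(a).$$
We show in lemma 4 that, under assumptions 1–3, $\nu_*>0$ and
$$\lim_{t\to\infty}\inf_{\kappa\in H}P_m^\kappa(\mathcal A_t)=1\qquad\text{for every }0<\nu<\nu_*. \tag{3}$$
This is the range of thresholds used by HHL (their lemma 8). Fix any such $\nu$. The normalized risk of an $\mathcal F_t$-measurable estimator $K_t$ is
$$R_t(K_t)=\sup_{\kappa\in H}E_m^\kappa\Big\{t^{2\beta/(2\beta+1)}\int_I|K_t(a)-\kappa(a)|^2\,da\ \Big|\ \mathcal A_t\Big\}.$$

**Theorem 1**

*Let $\beta>0$. Suppose that assumptions 1–3 and 4($k$) hold, and that $\int y^jQ(y)\,dy=0$ for $1\le j\le k$.*

*(a) $\limsup_{t\to\infty}R_t(K_{t,h_t})<\infty$.*

*(b) If $h=o(h_t)$ and $th\to\infty$, then for all $\kappa\in H$ and $a\in\mathbb R$, in law under $P_m^\kappa$,*
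$$\sqrt{th}\,\big(K_{t,h}(a)-\kappa(a)\big)\longrightarrow\mathcal N\Big(0,\ \frac{\kappa(a)}{D(a)}\int Q^2\Big).$$

**Theorem 2**

*Let $\beta>0$ and suppose that assumptions 1–3 hold. Then, with the infimum running over all estimators,*
$$\liminf_{t\to\infty}\ \inf_{K_t}R_t(K_t)>0 .$$

*Remark 1.* (a) These statements contain theorems 1 and 2 of HHL. Their domination of $p(x)$ by a fixed subcritical law gives $\bar\varrho<1$. Their assumption 7($[\beta]$) implies our assumption 4($k$), since $k\le[\beta]$. Their moment assumptions 4–6 and the restriction $\beta\ge1$ have been removed.

(b) The condition $th\to\infty$ is implicit in their theorem 1(b) and explicit in their lemma 10. It cannot be omitted: if $th\to0$, the window contains no branching event with probability tending to one, and the normalized error tends to zero.

*Example 1.* Take Brownian particles, a fixed subcritical offspring law of finite variance, and a Cauchy immigration density. Assumption 4($k$) holds for every $k$, so both theorems apply. Assumption 5 of HHL fails, because $\int y^2\,\pi(dy)=\infty$.

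## 3. Probabilistic tools

Assumptions 1–3 are in force from now on. We denote by $J$ a compact interval of positive length, and by $\|\cdot\|_1,\|\cdot\|_2$ the norms for Lebesgue measure. Constants $C$ may depend on $J$, $Q$, $H$ and the fixed parameters. They never depend on $\kappa\in H$, on $t$ or $h$, or on the points and test functions considered.

We use two textbook facts.

**(G)** *Green function* (Itô & McKean, 1965, ch. 4; Borodin & Salminen, 2002, ch. II). For $\theta>0$ and measurable $f\ge0$, the diffusion (1) satisfies
$$E_x\int_0^\infty e^{-\theta s}f(\xi_s)\,ds=\int G_\theta(x,y)f(y)\,dy,\qquad G_\theta(x,y)=\psi_\theta^+(x\wedge y)\,\psi_\theta^-(x\vee y)\,\mathfrak n(y).$$
Here $\psi_\theta^+$, $\psi_\theta^-$ and the speed density $\mathfrak n$ are continuous and strictly positive, $\psi_\theta^+$ increases and $\psi_\theta^-$ decreases. In particular $G_\theta(x,y)\le G_\theta(y,y)$.

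**(C)** *Campbell's formulae* (Kingman, 1993, ch. 3). The sum of a function $F\ge0$ over a Poisson process of intensity $\Lambda$ has mean $\int F\,d\Lambda$. If this is finite, its variance is $\int F^2\,d\Lambda$.

### 3.1. Families and the invariant measure $\bar m$

A family $Z=(Z_s)$ consists of one ancestor born at time $0$ and all its descendants. We set $Z_s=0$ for $s<0$, and write $E_x$ when the ancestor starts at $x$. Put
$$Y(f)=\int_0^\infty Z_s(f)\,ds,\qquad Vf(x)=E_xY(f),\qquad q=\kappa(1-\varrho),\qquad\lambda=l(1-\bar\varrho).$$
Then $0<\lambda\le q\le r$.

**Lemma 1**

*(a) For measurable $f\ge0$,*
$$Vf(x)=E_x\int_0^\infty f(\xi_s)\,e^{-\int_0^sq(\xi_u)du}\,ds. \tag{4}$$
*Consequently $V1\le1/\lambda$ and*
$$G_r(x,y)\,dy\le V(x,dy)\le G_\lambda(y,y)\,dy. \tag{5}$$

*(b) If moreover $f$ vanishes outside $J$, then $\sup_xE_xY(f)^2\le C\|f\|_1^2$.*

*Proof.* (a) The contribution of generation $n$ to $E_xZ_s(f)$ is
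$$E_x\Big[f(\xi_s)\,e^{-\int_0^s\kappa(\xi_u)du}\int_{0<s_1<\dots<s_n<s}\ \prod_{i=1}^n(\kappa\varrho)(\xi_{s_i})\,ds_1\cdots ds_n\Big].$$
This follows by induction, on conditioning on the time $s_1$ and the place of the ancestor's death. The inner integral equals $(\int_0^s(\kappa\varrho)(\xi_u)du)^n/n!$. Summing over $n$ and integrating over $s$ gives (4). Then (5) follows from (G).

(b) Let $v=\sup_xVf(x)$, so that $v\le C\|f\|_1$ by (5). Let $Y_n$ be the contribution to $Y(f)$ of generations $0,\dots,n-1$, and let $S_n=\sup_xE_xY_n^2$, with $S_0=0$. The ancestor, who dies at time $T$, contributes $X=\int_0^Tf(\xi_s)\,ds$. We have $E_xX\le v$ and, by the Markov property,
$$E_xX^2=2E_x\int_0^Tf(\xi_s)\,E_{\xi_s}[X]\,ds\le2v^2.$$
Condition on the ancestor's path and on its number $N$ of children. Then $Y_{n+1}-X$ is a sum of $N$ independent variables, each with mean at most $v$ and second moment at most $S_n$. Hence
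$$E_xY_{n+1}^2\le E_x\big[X^2+2XNv+N(N-1)v^2+NS_n\big]\le(4+\bar\tau)v^2+\bar\varrho\,S_n .$$
Thus $S_n\le(4+\bar\tau)v^2/(1-\bar\varrho)$ for all $n$, and monotone convergence concludes. $\square$

Now let immigration run over the whole time axis. The arrival times and the families $(s_i,Z^i)$ form a Poisson process of intensity $ds\otimes\int\pi(dx)P_x(Z\in\cdot)$, where $s\in\mathbb R$. Set
$$\varphi_u=\sum_iZ^i_{u-s_i}. \tag{6}$$

**Lemma 2**

*There is a unique invariant law $m$, and (6) realizes $P_m^\kappa$. Moreover $\bar m=\pi V$, and for measurable $f\ge0$*
$$P_m^\kappa\ge e^{-c/\lambda}P_\Delta^\kappa,\qquad E_\Delta^\kappa\eta_t(f)\le E_m^\kappa\eta_t(f)=t\,\bar m(f). \tag{7}$$

*Proof.* The lifetime of a family is at most $Y(1)$, which has mean at most $1/\lambda$. So the number of families alive at time $0$ is Poisson with mean at most $c/\lambda$. Each family has finitely many members, since generation $n$ has mean size at most $\bar\varrho^{\,n}$. Hence $\varphi_0$ is finite, and it is empty with probability at least $e^{-c/\lambda}$.

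The process (6) has the prescribed dynamics, and it is stationary because the intensity is invariant under time shifts. The invariant law is unique: any finite set of initial families dies out, so two copies can be coupled to agree eventually by giving them the same immigrant families.

By (C), $\bar m=\pi V$. The first inequality in (7) follows by restricting to $\{\varphi_0=\Delta\}$. The second holds because deleting the families with $s_i\le0$ produces $P_\Delta^\kappa$. $\square$

The derivatives $\kappa',\dots,\kappa^{(k)}$ are bounded uniformly over $H$. Indeed, the Taylor polynomial of degree $k$ at any point $x$ is bounded by $r+L$ on $[x,x+1]$, and this bounds its coefficients.

**Lemma 3**

*The measure $\bar m$ has a continuous density $D$. On $J$ it satisfies $1/C\le D\le C$ and is $C$-Lipschitz. Under assumption 4($k$), all of $D,D',\dots,D^{(k)}$ are bounded by $C$ and $C$-Lipschitz on $J$.*

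*Proof.* Integrating (5) against $\pi$ shows that $\bar m$ has a density with
$$\int\pi(dx)\,G_r(x,y)\le D(y)\le c\,G_\lambda(y,y)\quad\text{a.e.}$$
Since the Green functions are continuous and positive, this gives both bounds a.e. on $J$.

For $u\in C_c^\infty$, Itô's formula and (4) give $V(\tfrac12\sigma^2u''+bu'-qu)=-u$. Integrating against $\pi$, we find that $w=\sigma^2D/2$ solves $w''-(bD)'=qD-\gamma$ in the sense of distributions. So, for a fixed $y_0\in J$ and some constant $c_\kappa$,
$$w'(y)=b(y)D(y)+\int_{y_0}^y(qD-\gamma)(z)\,dz+c_\kappa. \tag{8}$$
The right side is locally bounded. Thus $w$ and $D=2w/\sigma^2$ have locally Lipschitz versions, for which (8) holds everywhere. Integrating (8) over $J$ gives $|c_\kappa|\le C$. Hence $|w'|\le C$ on $J$, and $D$ is $C$-Lipschitz there.

Now let assumption 4($k$) hold with $k\ge1$. If $D$ is bounded in $C^j(J)$ uniformly in $\kappa$, for some $0\le j\le k$, then so is the right side of (8). Hence $w$ and $D$ are uniformly bounded in $C^{j+1}(J)$. Induction from $j=0$ finishes the proof. $\square$

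### 3.2. Fluctuations of the occupation measure

Write $\zeta_t=t^{-1}\eta_t-\bar m$.

**Theorem 3**

*Under assumptions 1–3, for every $\kappa\in H$ and $t>0$ there is a random variable $U_t$ with $E_m^\kappa U_t^2\le C$ such that, almost surely,*
$$|\zeta_t(f)|\le\frac{U_t}{\sqrt t}\,\|f\|_2\qquad\text{for all continuous }f\text{ vanishing outside }J. \tag{9}$$

*Proof.* First let $f\ge0$ be bounded, measurable and zero outside $J+[0,1]$. By (6),
$$\eta_t(f)=\sum_iF(s_i,Z^i),\qquad F(s,Z)=\int_0^tZ_{u-s}(f)\,du .$$
We have $F\le Y(f)$ and $\int_{\mathbb R}F(s,Z)\,ds=t\,Y(f)$. Therefore (C) and lemma 1(b) give
$$\operatorname{Var}\eta_t(f)=\int\pi(dx)\,E_x\int_{\mathbb R}F(s,Z)^2\,ds\le t\int\pi(dx)\,E_xY(f)^2\le Ct\,\|f\|_1^2. \tag{10}$$

Put $z_n(y)=n\,\zeta_t([y,y+1/n])$ and $U_t^2=\liminf_n\,t\int_Jz_n(y)^2\,dy$. By (10), $tE_m^\kappa z_n(y)^2\le C$ for $y\in J$. Fatou's lemma gives $E_m^\kappa U_t^2\le C$. For $f$ as in (9), uniform continuity yields
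$$\int_Jf(y)z_n(y)\,dy=\int\Big(n\int_{x-1/n}^xf(y)\,dy\Big)\zeta_t(dx)\longrightarrow\zeta_t(f).$$
Now (9) follows from the Cauchy–Schwarz inequality. $\square$

The passage from (10) to (9) is the usual Fatou argument for square integrable occupation densities; see Geman & Horowitz (1980).

## 4. Proofs

### 4.1. Preliminaries

Take $J=I+[-1,1]$. Let $h\le1$ be so small that $Q_{h,a}$ vanishes outside $J$ for all $a\in I$. Note that $\|Q_{h,a}\|_2=h^{-1/2}\|Q\|_2$.

**Lemma 4**

*We have*
$$E_m^\kappa\sup_{a\in I}|A_{t,h}(a)-D(a)|^2\le C\Big(\frac1{th}+h^2\Big). \tag{11}$$
*Moreover $\nu_*>0$, and (3) holds.*

*Proof.* Theorem 3 and the Lipschitz bound of lemma 3 give, for all $a\in I$ at once,
$$|A_{t,h}(a)-D(a)|\le|\zeta_t(Q_{h,a})|+|\bar m(Q_{h,a})-D(a)|\le\frac{CU_t}{\sqrt{th}}+Ch.$$
This proves (11). Lemma 3 also gives $\nu_*>0$. For $h=h_t$, the supremum in (11) exceeds $\nu_*-\nu$ outside $\mathcal A_t$, so Chebyshev's inequality gives (3). $\square$

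### 4.2. Proof of theorem 1

For $a\in I$ let $g=(\kappa-\kappa(a))\,Q_{h,a}$. Whenever $A_{t,h}(a)\ne0$,
$$A_{t,h}(a)\big(K_{t,h}(a)-\kappa(a)\big)=t^{-1}M_t(Q_{h,a})+\zeta_t(g)+\bar m(g). \tag{12}$$
The three terms satisfy
$$E_m^\kappa\big[t^{-1}M_t(Q_{h,a})\big]^2\le\frac C{th},\qquad E_m^\kappa\,\zeta_t(g)^2\le\frac{Ch^{2(\beta\wedge1)}}{th},\qquad|\bar m(g)|\le Ch^\beta. \tag{13}$$

Indeed, by (2) the first expectation equals $t^{-1}\bar m(\kappa Q_{h,a}^2)$, and $D\le C$ on $J$. The second bound follows from theorem 3, because $|\kappa(y)-\kappa(a)|\le C|y-a|^{\beta\wedge1}$.

For the third, write $\bar m(g)=\int Q(u)\,\Phi(a+hu)\,du$ with $\Phi=(\kappa-\kappa(a))D$. By lemma 3, $\Phi^{(k)}$ is $\alpha$-Hölder on $J$ with constant $C$. Expand $\Phi$ at $a$ to order $k$. The constant term is zero, the terms of orders $1,\dots,k$ integrate to zero against $Q$, and the remainder is at most $C|hu|^\beta$.

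*Proof of theorem 1(a).* Take $h=h_t$. On $\mathcal A_t$ we have $A_{t,h}\ge\nu$ throughout $I$. So (12) and (13) give
$$E_m^\kappa\Big\{\int_I|K_{t,h}-\kappa|^2\ \Big|\ \mathcal A_t\Big\}\le\frac{C}{\nu^2P_m^\kappa(\mathcal A_t)}\Big(\frac1{th}+h^{2\beta}\Big).$$
Both terms in the last factor equal $t^{-2\beta/(2\beta+1)}$, and (3) concludes. $\square$

*Proof of theorem 1(b).* We use the martingale central limit theorem in the following form (Jacod & Shiryaev, 1987, ch. VIII, section 3). Let $(N^t_s)_{0\le s\le1}$ be $L^2$-martingales starting at zero, whose jumps are bounded by constants tending to zero. If $\langle N^t\rangle_s\to s\Sigma$ in probability for each $s$, with $\Sigma$ a constant, then $N_1^t\to\mathcal N(0,\Sigma)$ in law.

Choose $I$ containing $a$, and put $N_s^t=\sqrt{h/t}\,M_{st}(Q_{h,a})$. Its jumps are at most $\sup|Q|/\sqrt{th}$. Let $f_h=h\kappa Q_{h,a}^2$, so that $\|f_h\|_2\le Ch^{-1/2}$. By (2), theorem 3 and the continuity of $\kappa D$, for $s>0$,
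$$\langle N^t\rangle_s=s\,\bar m(f_h)+s\,\zeta_{st}(f_h)\longrightarrow s\,\kappa(a)D(a)\int Q^2\quad\text{in probability.}$$

Multiply (12) by $\sqrt{th}$. The first term on the right becomes $N_1^t$, which converges in law to $\mathcal N(0,\kappa(a)D(a)\int Q^2)$. The other two tend to zero in probability by (13), since $h\to0$ and $th^{2\beta+1}\to0$. Finally $A_{t,h}(a)\to D(a)>0$ in probability by (11). Slutsky's lemma gives the result. $\square$

### 4.3. Proof of theorem 2

We use Assouad's hypercube argument (see Tsybakov, 2009, ch. 2), written out so as to include the event $\mathcal A_t$. It needs the following bound, proved in the appendix.

**Lemma 5**

*If $\kappa,\tilde\kappa\in H$ agree outside $I$, then*
$$\sup_{B\in\mathcal F_t}\big|P_\Delta^\kappa(B)-P_\Delta^{\tilde\kappa}(B)\big|^2\le Ct\,\|\kappa-\tilde\kappa\|_2^2 .$$

Let $n=\lceil1/h_t\rceil$ and $\delta=|I|/n$. Cut $I=[a_0,a_0+|I|]$ into consecutive intervals $I_0,\dots,I_{n-1}$ of length $\delta$. Fix a smooth function $\chi$ with support in $(0,1)$ and $\|\chi\|_2=1$. For $\omega\in\{-1,1\}^n$ set
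$$F_\omega=\sum_{j=0}^{n-1}\omega_j\,\chi(\cdot-j),\qquad\kappa_\omega(y)=\frac{l+r}2+\varepsilon\delta^\beta F_\omega\Big(\frac{y-a_0}\delta\Big).$$
The functions $F_\omega$, $F_\omega^{(k)}$ and $F_\omega^{(k+1)}$ are bounded independently of $n$ and $\omega$. Hence so is the $\alpha$-Hölder constant of $F_\omega^{(k)}$. That of $\kappa_\omega^{(k)}$ is $\varepsilon$ times as large, and $\delta\le|I|$. So all $\kappa_\omega$ belong to $H$ if $\varepsilon>0$ is small enough, independently of $t$.

Let $P_\omega$ be the restriction of $P_\Delta^{\kappa_\omega}$ to $\mathcal F_t$. If $\omega$ and $\omega'$ differ only in coordinate $j$, then
$$\|\kappa_\omega-\kappa_{\omega'}\|_2^2=4\varepsilon^2\delta^{2\beta+1}\le C\varepsilon^2/t .$$
By lemma 5 we can fix $\varepsilon$ so small that $\sup_B|P_\omega(B)-P_{\omega'}(B)|\le1/2$ for all such pairs. By (3) and (7), for large $t$ and every $\omega$,
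$$P_\omega(\mathcal A_t^c)\le e^{c/\lambda}P_m^{\kappa_\omega}(\mathcal A_t^c)\le1/4 .$$
The minimum of the two measures therefore satisfies $(P_\omega\wedge P_{\omega'})(\mathcal A_t)\ge1/4$.

Given an estimator $K_t$, put $d_j(\omega)=\int_{I_j}|K_t-\kappa_\omega|^2$. For a pair as above,
$$d_j(\omega)+d_j(\omega')\ge\tfrac12\|\kappa_\omega-\kappa_{\omega'}\|_2^2=2\varepsilon^2\delta^{2\beta+1}.$$
Integrating this over $\mathcal A_t$ against $P_\omega\wedge P_{\omega'}$ gives
$$E_\omega[1_{\mathcal A_t}d_j(\omega)]+E_{\omega'}[1_{\mathcal A_t}d_j(\omega')]\ge\tfrac12\varepsilon^2\delta^{2\beta+1}.$$
Average over $\omega$ and sum over $j$. For at least one $\omega$ we obtain
$$E_\omega\Big[1_{\mathcal A_t}\int_I|K_t-\kappa_\omega|^2\Big]\ge\tfrac14\varepsilon^2|I|\,\delta^{2\beta}.$$
For any $X\ge0$, (7) gives $E_m^\kappa[X\mid\mathcal A_t]\ge E_m^\kappa[X1_{\mathcal A_t}]\ge e^{-c/\lambda}E_\Delta^\kappa[X1_{\mathcal A_t}]$. Hence, for large $t$,
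$$\inf_{K_t}R_t(K_t)\ge\tfrac14e^{-c/\lambda}\varepsilon^2|I|\,(\delta/h_t)^{2\beta}.$$
Since $\delta/h_t\to|I|>0$, theorem 2 follows. $\square$

## 5. Concluding remarks

Every function whose occupation time we need to control to second order has compact support. This is why the tails of the immigration law and the behaviour of the motion at infinity play no role beyond assumptions 1 and 3. The offspring law enters the variance bound only through $\bar\varrho$ and $\bar\tau$.

Like the original, the argument is one-dimensional: it relies on the Green function being finite on the diagonal. It also relies on the independence of families, so it does not cover interacting particles. The bandwidth $h_t$ depends on $\beta$, and adaptation to unknown smoothness is not treated here.

## References

- Borodin, A. N. & Salminen, P. (2002). *Handbook of Brownian motion: facts and formulae*, 2nd edn. Birkhäuser, Basel.
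- Castellana, J. V. & Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* **21**, 179–193.
- Dalalyan, A. & Reiß, M. (2006). Asymptotic statistical equivalence for scalar ergodic diffusions. *Probab. Theory Related Fields* **134**, 248–282.
- Geman, D. & Horowitz, J. (1980). Occupation densities. *Ann. Probab.* **8**, 1–67.
- Hammer, M., Höpfner, R. & Berg, T. (2019). Ergodic branching diffusions with immigration: properties of invariant occupation measure, identification of particles under high-frequency observation, and estimation of the diffusion coefficient at nonparametric rates. arXiv:1905.02656.
- Hawkes, A. G. & Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* **11**, 493–503.
- Hoffmann, M. & Olivier, A. (2016). Nonparametric estimation of the division rate of an age dependent branching process. *Stochastic Process. Appl.* **126**, 1433–1471.
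- Höpfner, R., Hoffmann, M. & Löcherbach, E. (2002). Non-parametric estimation of the death rate in branching diffusions. *Scand. J. Statist.* **29**, 665–692.
- Höpfner, R. & Löcherbach, E. (2005). Remarks on ergodicity and invariant occupation measure in branching diffusions with immigration. *Ann. Inst. H. Poincaré Probab. Statist.* **41**, 1025–1047.
- Itô, K. & McKean, H. P. (1965). *Diffusion processes and their sample paths*. Springer, Berlin.
- Jacod, J. & Shiryaev, A. N. (1987). *Limit theorems for stochastic processes*. Springer, Berlin.
- Kingman, J. F. C. (1993). *Poisson processes*. Oxford University Press, Oxford.
- Lavancier, F. & Le Guével, R. (2020). Spatial birth-death-move processes: basic properties and estimation of their intensity functions. arXiv:2002.05423.
- Lewis, P. A. W. & Shedler, G. S. (1979). Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.* **26**, 403–413.
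- Löcherbach, E. (2002). LAN and LAMN for systems of interacting diffusions with branching and immigration. *Ann. Inst. H. Poincaré Probab. Statist.* **38**, 59–90.
- Sawyer, S. (1976). Branching diffusion processes in population genetics. *Adv. Appl. Probab.* **8**, 659–689.
- Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer, New York.

## 6. Appendix

*Proof of lemma 5.* We construct the process started at $\Delta$ by thinning, as in Lewis & Shedler (1979). Give each particle a Poisson clock of rate $2r$. When the clock of a particle at $y$ rings, toss a coin with success probability $\theta=\kappa(y)/(2r)$, and let the particle branch on success. Record the whole evolution up to time $2t$, including the rings and the tosses. This record determines every event of $\mathcal F_t$. The mean number of tosses is $2rE_\Delta^\kappa\eta_{2t}(1)$, which is finite by (7).

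Replacing $\kappa$ by $\tilde\kappa$ changes only the coin probabilities, from $\theta$ to $\tilde\theta$, and both lie in $[l/(2r),1/2]$. So the likelihood ratio of the record is the product of the likelihood ratios of its tosses. Given the past, a toss at $y$ contributes to the expected log-likelihood ratio the amount
$$\theta\log\frac\theta{\tilde\theta}+(1-\theta)\log\frac{1-\theta}{1-\tilde\theta}\le\frac{(\theta-\tilde\theta)^2}{\tilde\theta(1-\tilde\theta)}\le\frac{(\kappa-\tilde\kappa)^2(y)}{lr},$$
where the first inequality uses $\log x\le x-1$.

The rings have compensator $2r\,\varphi_s(dy)\,ds$. By (7) and lemma 3, the Kullback–Leibler divergence between the two laws of the record is therefore at most
$$\frac2l\,E_\Delta^\kappa\,\eta_{2t}\big((\kappa-\tilde\kappa)^2\big)\le\frac{4t}l\,\bar m\big((\kappa-\tilde\kappa)^2\big)\le Ct\,\|\kappa-\tilde\kappa\|_2^2 .$$
Pinsker's inequality, $\sup_B|P(B)-\tilde P(B)|^2\le\tfrac12\mathrm{KL}(P,\tilde P)$ (Tsybakov, 2009, lemma 2.5), completes the proof. $\square$
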